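# Repeating the Average Rate Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Average Rate heuristic for a variable-speed processor spreads each job evenly between its arrival time and its deadline. When power is $P(s)=s^p$, it can waste a factor of $p^p$ in energy. We ask what happens if the averaging is repeated. We study an off-line procedure that averages speeds alternately over jobs and over instants, and after $k$ rounds runs each job at the geometric mean of its $k$ average rates. For every fixed $p>1$, its worst-case ratio to the minimum energy is $1+\Theta((\log k)/k)$, regardless of the number of jobs. For nested windows the ratio is exactly $\binom{k+p}{k}^{(p-1)/k}$.

A fixed number of rounds can be simulated by sampling. This yields a randomized one-pass algorithm that estimates the minimum energy within $1\pm\varepsilon$, under insertions and deletions of jobs with integer data. For fixed $\varepsilon$ and rational $p$, horizon $T$ and total work $W$, it uses $T^{\max(0,1-2/p)}(\log TW)^{O(1)}$ bits, where the exponent of the logarithm depends on $p$ and $\varepsilon$. This is optimal up to the polylogarithmic factor.

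## 1 Introduction

A processor that can vary its speed saves energy by running as evenly as its deadlines allow. Yao, Demers and Shenker [20] turned this observation into a scheduling problem and attacked it in two ways. Their off-line algorithm finds the optimum by repeatedly locating the most heavily loaded interval; for $n$ jobs, the optimum can now be computed in $O(n^2)$ time [18]. Their Average Rate heuristic (AVR) does no searching. It spreads each job uniformly over its window and adds up the results. For $P(s)=s^p$ with $p\ge2$, its worst-case ratio lies between $p^p$ and $2^{p-1}p^p$, and the upper bound is nearly tight for large $p$ [3].

We ask how much of this loss disappears if one simply averages again. In the AVR schedule, a job is executed at many different speeds. It saves energy to replace these by their average, and it saves more to average the new speeds among the jobs that share each instant. Does a fixed number of such rounds come within $1+\varepsilon$ of the optimum, or do larger instances need more rounds?

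The answer bears on a second question: how much must one remember about a workload to know its minimum energy? The AVR speed function is linear in the jobs, so standard norm sketches give an estimate in small space, but only up to the ratio of AVR. To our knowledge, neither question has been studied, and no $(1\pm\varepsilon)$-estimate in sublinear space was known.

The rounds themselves are familiar in another guise. They are Sinkhorn's matrix scaling iteration, or the proportional response dynamics, applied to the incidence matrix of jobs and instants. On general bipartite graphs this iteration converges to the density decomposition, with error bounds that depend on the size or the data of the instance [4, 6, 12]. A related allocation rule takes a number of rounds logarithmic in the size of the graph [1], or in its arboricity for a $(2+\varepsilon)$-approximation [17]. Recent dimension-free bounds for Sinkhorn's iteration rest on density assumptions [13]. Recent sharp rates concern asymptotically scalable matrices [19], which here means that the optimal speed is constant. We need neither assumption, and use only that windows are intervals.

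Section 2 recalls the model. Section 3 defines the repeated heuristic, which unlike AVR is off-line, and examines two examples. In Section 4 we show that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds suffice for every instance, and we find the exact ratio for nested windows. In Section 5 we use this bound to estimate the minimum energy of a stream of jobs. Up to polylogarithmic factors, this takes no more space than the $p$-th frequency moment, which is the special case of windows of length one. Section 6 lists some open problems.

## 2 The Model

An instance $J$ is a finite set of jobs. Job $j$ has a *window* $I_j=[a_j,b_j)$, a *requirement* $R_j>0$, and a *density* $d_j=R_j/|I_j|$. A single processor must perform $R_j$ units of work on $j$ during $I_j$, with preemption allowed. A schedule with piecewise constant speed $s(t)$ uses energy $\int s^p$, where $p>1$ is fixed. We write $s^*$ for the optimal speed function and $\mathrm{OPT}(J)$ for its energy. Integrals without limits are taken over the union of the windows. An instance is *nested* if any two windows are disjoint or one contains the other.

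It is convenient to let jobs share the processor. Suppose that $x_j\ge0$ are step functions supported on $I_j$ with $\int x_j=R_j$. By subdividing time, we get a feasible schedule with speed $\sum_jx_j$. AVR is the choice $x_j=d_j$ on $I_j$.

We use two standard facts.

**(F1)** In the optimal schedule each job runs at a single speed, namely the minimum of $s^*$ over its window. This speed is at least the job's density. No feasible schedule has a smaller maximum speed than $s^*$.

**(F2)** For disjoint sets of jobs, $\mathrm{OPT}$ is superadditive and $\mathrm{OPT}^{1/p}$ is subadditive.

The first follows from the construction by critical intervals in [20, Section 3]. For the second, restrict an optimal schedule to each part, or add the optimal speed functions of the parts.

## 3 The Repeated Average Rate Heuristic

Given functions $x_j$ with sum $s$, job $j$ holds the *share* $x_j(t)/s(t)$ of the processor at time $t$. Its total processor time is $\tau_j=\int x_j/s$, and its *average rate* is $r_j=R_j/\tau_j$. The next round lets $j$ run at rate $r_j$ throughout its share. That is, it replaces $x_j$ by $r_jx_j/s$. Round 1 is AVR.

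The rounds have a compact description. Put $g_0=1$ on the union of the windows, and define

$$h_{j,k}=\frac{|I_j|}{\int_{I_j}1/g_k},\qquad g_{k+1}(t)=\sum_{j:\,t\in I_j}d_j\,h_{j,k}. \tag{1}$$

Thus $h_{j,k}$ is the harmonic mean of $g_k$ over $I_j$. By induction, round $k$ has

$$x_j=\frac{d_jh_{j,k-1}}{g_{k-1}}\ \text{ on } I_j,\qquad s=\frac{g_k}{g_{k-1}},\qquad r_j=\frac{h_{j,k}}{h_{j,k-1}}.$$

So $g_k$ is the product of the first $k$ speed functions, and $h_{j,k}$ is the product of the first $k$ average rates of job $j$.

**Algorithm [RAVR$_k$]**

1. Compute $h_{j,k}$ for every job by Eq. 1.
2. Execute the jobs by the earliest-deadline policy, using speed $h_{j,k}^{1/k}$ whenever job $j$ runs.

The algorithm does not depend on $p$. Once the endpoints are sorted, a round takes $O(n)$ arithmetic operations by prefix sums. The energy used is

$$\mathrm{RAVR}_k(J)=\sum_jR_j\,h_{j,k}^{(p-1)/k}. \tag{2}$$

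**Lemma 3.1 (Feasibility)** *RAVR$_k$ meets every deadline.*

*Proof.* Job $j$ needs time $R_j/h_{j,k}^{1/k}$, the geometric mean of its processor times in the $k$ rounds. This is at most their arithmetic mean. Giving each job the average of its $k$ shares provides the arithmetic mean to all jobs at once, within their windows. Hence a feasible schedule with these execution times exists, and the earliest-deadline policy finds one [14]. □

Before the analysis we consider two examples. Write

$$B_k=\binom{k+p}{k}=\prod_{i=1}^k\Big(1+\frac pi\Big).$$

**Example 1.** For $i=1,\dots,n$, job $i$ has window $[0,i)$ and requirement $i^{-1/p}$.

This instance is nested. For $p=2$ it is, up to scaling, the instance on which AVR has ratio 4 in [20].

**Lemma 3.2** *For fixed $k\ge1$, the instances of Example 1 satisfy* $\liminf_{n\to\infty}\mathrm{RAVR}_k/\mathrm{OPT}\ge B_k^{(p-1)/k}$.

*Proof.* We claim that for every $k\ge0$ and $\delta\in(0,1)$ there is an integer $A$, independent of $n$, such that

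$$h_{i,k}\ge(1-\delta)B_k\,i^{-k/p}\qquad\text{for }A\le i\le n/A. \tag{3}$$

This is clear for $k=0$. Assume it for $k-1$, and choose $A'$ with $(A/A')^{k/p}\le\delta$. Let $g_k[m]$ be the value of $g_k$ on $[m-1,m)$. For $A\le m\le n/A'$,

$$g_k[m]\ge(1-\delta)B_{k-1}\int_m^{n/A}x^{-1-k/p}\,dx\ge(1-\delta)^2B_{k-1}\frac pk\,m^{-k/p}.$$

Since $g_k$ is nonincreasing, we also have $g_k[m]\ge g_k[A]$ for $m<A$. The average of $\max(m,A)^{k/p}$ over $m\le i$ is asymptotic to $i^{k/p}/(1+k/p)$ as $i\to\infty$. So for all $i\le n/A'$ beyond a threshold independent of $n$,

$$h_{i,k}\ge(1-\delta)^3B_{k-1}\frac pk\Big(1+\frac kp\Big)i^{-k/p}=(1-\delta)^3B_k\,i^{-k/p}.$$

As $\delta$ is arbitrary, the claim follows.

By Eq. 2 and 3, the energy is at least $((1-\delta)B_k)^{(p-1)/k}(\ln n-O(1))$. Running job $i$ during $[i-1,i)$ costs at most $1+\ln n$. □

Eq. 1 and 2 make sense even when windows are not intervals. The next example shows that no bound on the ratio is then possible.

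**Example 2.** Take one unit time slot for each node of a complete $m$-ary tree of depth $k+1$. Each edge from depth $i-1$ to depth $i$ is a job of *level* $i$. It has requirement $m^{-i/p}$, and its window consists of its two end slots.

Sending each job to its deeper slot costs $k+1$. Put $u_i=m^{-i/p}/2$ and $Q=m^{1-1/p}$. A node of depth $i\le k$ has $g_1\ge mu_{i+1}=Qu_i$. A harmonic mean is at least the minimum, so induction on $l$ gives $h_{j,l}\ge Qu_i^l$ for jobs of level $i$ with $1\le l\le i\le k$. The jobs of level $k$ therefore contribute at least $2^{1-p}Q^{(p-1)/k}$ to Eq. 2. This is unbounded as $m\to\infty$.

## 4 Analysis of RAVR

Round $k$ is AVR with time measured by the clock $dt/g_{k-1}(t)$. We will analyze it as though the exponent of the power function were $1+(p-1)/k$ in place of $p$. AVR is nearly optimal for exponents close to 1, and this particular choice makes the estimates for successive rounds telescope.

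Throughout this section, $\kappa=1$ if the instance is nested and $\kappa=2$ otherwise.

### 4.1 A Maximal Inequality

For step functions $w>0$ and $f\ge0$, define

$$\langle f\rangle_j=\frac{\int_{I_j}fw}{\int_{I_j}w},\qquad M_wf(t)=\max_{j:\,t\in I_j}\langle f\rangle_j .$$

The optimal schedule performs each job inside its window. Hence, for every $\beta>0$,

$$\sum_jR_j\langle f\rangle_j^{\beta}\le\int s^*\,(M_wf)^{\beta}. \tag{4}$$

The following lemma is classical. For $\kappa=1$ it is Doob's inequality, and corresponds to the bound on tree-induced matrices in [20]. For $\kappa=2$ the argument is that of [9, 10]. We include the proof because the form of the constant matters.

**Lemma 4.1** *For every $q>1$,*

$$\int(M_wf)^qw\le\Big(1+\frac{\kappa}{q-1}\Big)^q\int f^qw .$$

*Proof.* Let $F=\max(f,M_wf)$ and fix $\lambda>0$. Let $U$ be the union of the windows with $\langle f\rangle_j>\lambda$, and choose a minimal subfamily of them covering $U$. No point is covered more than $\kappa$ times: of three intervals with a common point, one lies in the union of the other two, and in the nested case the subfamily is disjoint.

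Each chosen window has $\int_{I_j}(f-\lambda)w>0$, and $f>\lambda$ on $\{F>\lambda\}\setminus U$. Therefore

$$\int_{\{F>\lambda\}}(f-\lambda)w+(\kappa-1)\int(f-\lambda)_+\,w\ge0 .$$

Multiply by $q(q-1)\lambda^{q-2}$ and integrate over $\lambda>0$. This gives

$$(q-1)\int F^qw\le q\int fF^{q-1}w+(\kappa-1)\int f^qw\le(q+\kappa-1)\int fF^{q-1}w .$$

Hölder's inequality, applied to the last integral, finishes the proof. □

### 4.2 Approximation Ratio

Let $S=\mathrm{OPT}(J)^{1/p}$. For $k\ge1$ define

$$N_k=\int g_k^{p/k},\qquad G_k=N_k^{k/p},$$

and put $G_0=1$. Thus $N_k$ is the energy of the geometric mean of the first $k$ speed functions. Also put

$$c_k=1+\frac{\kappa(p-1)}k,\qquad C_k=c_1c_2\cdots c_k,\qquad D_k=1+\frac{\kappa k}p .$$

**Lemma 4.2 (One round)** *For $k\ge1$ we have $G_k\le c_k\,S\,G_{k-1}$.*

*Proof.* Let $\alpha=1+(p-1)/k$, and let $q=1+k/(p-1)$ be its conjugate exponent. Take $w=1/g_{k-1}$ and $f=g_k^{\alpha-1}$, and write

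$$A=\int g_k^\alpha w=\int f^qw .$$

By Eq. 1, $A=\int g_kfw=\sum_jR_j\langle f\rangle_j$. Eq. 4, Hölder's inequality and Lemma 4.1 now give

$$A\le\int(s^*g_{k-1})(M_wf)\,w\le\Big(\int(s^*)^\alpha g_{k-1}^{\alpha-1}\Big)^{1/\alpha}c_k\,A^{1/q}.$$

Hence $A\le c_k^\alpha\int(s^*)^\alpha g_{k-1}^{\alpha-1}$. For $k=1$ this is the lemma.

Let $k\ge2$. Apply Hölder's inequality with exponents $p/\alpha$ and $p/(p-\alpha)$. Since $p-\alpha=(k-1)(\alpha-1)$, we obtain

$$A\le(c_kS)^\alpha\,G_{k-1}^{\alpha-1}. \tag{5}$$

Next let $\mu=p/(k+p-1)$. Then $\alpha\mu=p/k$ and $(1-\mu)p/(k-1)=\mu$, so

$$g_k^{p/k}=\big(g_k^\alpha w\big)^{\mu}\big(g_{k-1}^{p/(k-1)}\big)^{1-\mu}.$$

By Hölder's inequality and Eq. 5,

$$N_k\le A^\mu N_{k-1}^{1-\mu}=(A\,G_{k-1})^\mu\le(c_kS\,G_{k-1})^{p/k}.\qquad\square$$

**Lemma 4.3 (Job speeds)** *For $k\ge1$ we have* $\mathrm{RAVR}_k(J)\le S\,(D_kG_k)^{(p-1)/k}$.

*Proof.* Take $w=1/g_k$ and $f=g_k$, so that $\langle f\rangle_j=h_{j,k}$. Let $r=p/k$. By Eq. 2, Eq. 4 and Hölder's inequality,

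$$\mathrm{RAVR}_k(J)\le S\Big(\int(M_wf)^r\Big)^{(p-1)/p}.$$

Lemma 4.1 with $q=1+r$ gives $\int(M_wf)^qw\le D_k^qN_k$. Since

$$(M_wf)^r=\big((M_wf)^qw\big)^{r/q}\big(g_k^r\big)^{1/q},$$

Hölder's inequality yields $\int(M_wf)^r\le D_k^rN_k=(D_kG_k)^r$. □

We can now answer the first question.

**Theorem 1.** *Let $p>1$ and $k\ge1$. Over nested instances, the least upper bound of* $\mathrm{RAVR}_k(J)/\mathrm{OPT}(J)$ *is exactly*

$$\binom{k+p}{k}^{(p-1)/k}.$$

*Over all instances it is at least this value, and at most*

$$\left[\Big(1+\frac{2k}p\Big)\binom{k+2p-2}{k}\right]^{(p-1)/k}.$$

*For fixed $p$, both expressions are $1+\Theta((\log k)/k)$ as $k\to\infty$.*

*Proof.* Lemma 4.2 gives $G_k\le C_kS^k$. By Lemma 4.3, the ratio is at most $(C_kD_k)^{(p-1)/k}$. For $\kappa=2$ this is the second expression. For $\kappa=1$,

$$C_kD_k=\frac{k+p}{p}\prod_{i=1}^k\frac{i+p-1}{i}=B_k .$$

Lemma 3.2 supplies the lower bound. Finally, $\ln(C_kD_k)=(1+\kappa(p-1))\ln k+O(1)$. □

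For $p=2$ and nested windows, the ratio 4 of AVR thus becomes $3,\ 6^{1/2},\ 10^{1/3},\ 15^{1/4},\dots$ in successive rounds.

Since $\mathrm{RAVR}_k(J)\ge S^p$ by Lemma 3.1, Lemma 4.3 also bounds $G_k$ from below. For every instance, therefore,

$$D_k^{-p/k}\le\frac{N_k}{\mathrm{OPT}(J)}\le C_k^{p/k}. \tag{6}$$

Both bounds tend to 1. So the minimum energy is approximated by a formula that consists of a fixed number of layers of averaging.

## 5 Estimating the Minimum Energy in Small Space

Suppose now that arrival times and deadlines are integers in $[0,T]$, where we may take $T$ to be a power of two. Requirements are positive integers. Jobs are inserted and deleted in an arbitrary order, fixed in advance, and their total requirement never exceeds $W$. After one pass over this stream we want to estimate $\mathrm{OPT}$ for the jobs that remain.

Fix a rational $p>1$ and a small $\eta>0$ with $1/\eta$ an integer. By Eq. 6 we can fix $k$ so that $N_k$ is within a factor $1+\eta$ of $\mathrm{OPT}$ on all instances. Let $L=\log_2(4TW)$. We write *polylog* for $L^{O(1)}$. Hidden constants may depend on $p$ and $\eta$, except in $O(\eta)$, where they depend on $p$ only. We identify an integer $t$ with the *slot* $[t,t+1)$.

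### 5.1 Canonical Forms

We first arrange that few windows contain any slot. We then split the instance into parts in which all densities are comparable.

Call a window in $[0,T)$ *standard* if it is a union of at most $2/\eta+2$ consecutive dyadic intervals of the same integer length. Put

$$\Delta=(2/\eta+2)^2(1+\log_2T).$$

Each slot lies in at most $\Delta$ standard windows, and there are at most $\Delta$ standard lengths.

A window $I$ with $|I|\le2/\eta$ is already standard. Any other window is made standard by rounding its endpoints outward to multiples of the power of two in $[\eta|I|/2,\eta|I|)$. Let $J'$ be the rounded instance. The next lemma is similar to a lemma on shortened deadlines in [2].

**Lemma 5.1 (Rounding)** $\mathrm{OPT}(J')\le\mathrm{OPT}(J)\le(1+2\eta)^{p-1}\mathrm{OPT}(J')$.

*Proof.* The first inequality holds because windows only grow.

For a finite union of intervals $U$, let $R_J(U)$ be the total requirement of the jobs whose windows lie in $U$. Then

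$$V_J(\theta):=\int(s^*-\theta)_+=\max_U\big(R_J(U)-\theta|U|\big).$$

Indeed, feasibility bounds every term on the right by $V_J(\theta)$, and (F1) gives equality for $U=\{s^*>\theta\}$.

Extend each component of $U$ on both sides by $\eta$ times its length. The resulting set $U^+$ satisfies $R_{J'}(U^+)\ge R_J(U)$ and $|U^+|\le(1+2\eta)|U|$. Hence $V_J(\theta)\le V_{J'}(\theta/(1+2\eta))$. Now use $\mathrm{OPT}(J)=p(p-1)\int_0^\infty\theta^{p-2}V_J(\theta)\,d\theta$. □

Merging jobs that have the same window does not change $\mathrm{OPT}$. So $J'$ is described by a vector $d=(d_I)$ of densities, indexed by the standard windows, and each stream update changes one coordinate. Nonzero coordinates lie in $[1/T,W]$. By (F2) on the left, and by the feasibility of AVR on the right,

$$\sum_I|I|\,d_I^p\le\mathrm{OPT}(d)\le\Delta^{p-1}\sum_I|I|\,d_I^p. \tag{7}$$

We next separate the densities by shifted gaps, as is done with edge weights in [11]. Let $K=\Delta/\eta$ and $m=\lceil\eta^{-p}\rceil$. For an integer $\nu$, define the *band* $[\theta_\nu,\Theta_\nu)$ by

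$$\theta_\nu=K^{\nu+1},\qquad\Theta_\nu=K^{\nu+m}.$$

We consider only the $O(L)$ bands that meet $[1/T,W]$. Let $d^{\nu,-}$ keep the coordinates of $d$ that lie in $[\theta_\nu,\Theta_\nu)$, and set the others to zero. Define $d^{\nu,+}$ in the same way from the wider range $[\theta_\nu/4,4\Theta_\nu)$.

**Lemma 5.2 (Bands)** *For every residue $u$ modulo $m$,*

$$\sum_{\nu\equiv u}\mathrm{OPT}(d^{\nu,+})\le\mathrm{OPT}(d).$$

*For some residue $u$,*

$$\sum_{\nu\equiv u}\mathrm{OPT}(d^{\nu,-})\ge\Big(\frac{1-\eta}{1+2\eta}\Big)^p\,\mathrm{OPT}(d).$$

*Proof.* Since $K\ge16$, the wider ranges with $\nu\equiv u$ are disjoint. The first claim follows from (F2).

Let class $u$ consist of the jobs with density in $[K^\nu,K^{\nu+1})$ for some $\nu\equiv u$. The $m$ classes partition the jobs. By superadditivity, some class $u$ has minimum energy at most $\eta^p\,\mathrm{OPT}(d)$. By subadditivity, the other jobs have minimum energy at least $(1-\eta)^p\,\mathrm{OPT}(d)$. These are exactly the jobs of the $d^{\nu,-}$ with $\nu\equiv u$.

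Let $s_\nu$ be the optimal speed function of $d^{\nu,-}$. By (F1), its nonzero values lie in $[\theta_\nu,\Delta\Theta_\nu]$. At a given time, let $\nu\equiv u$ be the largest index with $s_\nu>0$. The smaller indices congruent to $u$ contribute a total speed of at most

$$\Delta(K^\nu+K^{\nu-m}+\cdots)\le2\eta\,\theta_\nu\le2\eta\,s_\nu .$$

So the feasible speed function $\sum_{\nu\equiv u}s_\nu$ has energy at most $(1+2\eta)^p\sum_{\nu\equiv u}\mathrm{OPT}(d^{\nu,-})$. □

### 5.2 Sampling the Rounds

Within a band, the harmonic means in Eq. 1 can be estimated from a few slots. Sampling has been used in a similar spirit for proportional allocation [17], and for a recursion of fixed depth in optimal stopping [8]. Here we use the same offsets everywhere on the time axis.

For each standard length $\ell$, choose $\sigma$ independent uniform *offsets* $z_{\ell,1},\dots,z_{\ell,\sigma}$ from $\{0,\dots,\ell-1\}$. For a slot $t$ in a standard window $I$, let $t_{I,l}$ be the slot obtained by shifting $t$ cyclically within $I$ by $z_{|I|,l}$. Given a nonnegative vector $e=(e_I)$, define $\hat g_0=1$ and

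$$\hat g_{i+1}(t)=\sum_{I\ni t}e_I\cdot\mathrm{HM}\big(\hat g_i(t_{I,1}),\dots,\hat g_i(t_{I,\sigma})\big),\qquad\varphi(t;e)=\hat g_k(t)^{p/k}. \tag{8}$$

Here HM is the harmonic mean, taken to be zero if any argument is zero.

The function $\varphi(t;\cdot)$ is nondecreasing in each coordinate and homogeneous of degree $p$. It also reads few coordinates. Let $Y$ be the set of sums of $k-1$ terms, each equal to $0$, to some $z_{\ell,l}$, or to some $z_{\ell,l}-\ell$. Then $\varphi(t;e)$ depends only on those $e_I$ for which $I$ meets $t+Y$, and $|Y|\le(2\Delta\sigma+1)^{k-1}$.

**Lemma 5.3 (Sampling)** *For $e=d^{\nu,\pm}$ we always have $\varphi(t;e)\le(4\Delta\Theta_\nu)^p$. For some polylog $\sigma$, with probability at least $0.99$, the sum $\sum_t\varphi(t;e)$ is within a factor $(1+\eta)^{p+1}$ of* $\mathrm{OPT}(e)$ *for all of these vectors $e$.*

*Proof.* Let $A=4\Delta\Theta_\nu$, so that $\sum_{I\ni t}e_I\le A$. Induction gives $\hat g_i\le A^i$, which proves the first claim.

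Let $g_i$ and $h_{I,i}$ be given by Eq. 1 for the instance $e$. The map from $g_{i-1}$ to $g_i$ is monotone and homogeneous of degree one, and $g_1\le Ag_0$. So $g_i\le Ag_{i-1}$ and $h_{I,i}\le Ah_{I,i-1}$ for all $i\ge1$. If $e_I>0$ and $t\in I$, then $g_i(t)\ge e_Ih_{I,i-1}$, and hence

$$\frac{h_{I,i}}{g_i(t)}\le\frac A{e_I}\le H:=16\Delta K^{m-1}.$$

For fixed $i$, $I$ and $t$, the $\sigma$ variables $h_{I,i}/g_i(t_{I,l})$ are thus independent, lie in $[0,H]$, and have mean 1. There are $O(LT\Delta)$ choices of $e$, $i<k$, $I$ and $t$. By Hoeffding's inequality, some $\sigma=O(H^2L)$ puts all the sample averages within a factor $1+\eta$ of 1, with probability at least $0.99$.

In that event, induction on Eq. 8 shows that $\hat g_i$ is within a factor $(1+\eta)^i$ of $g_i$ on the windows of $e$. Outside these windows $\hat g_k=0$. So $\sum_t\varphi(t;e)$ is within a factor $(1+\eta)^p$ of $N_k$, and the lemma follows from the choice of $k$. □

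### 5.3 The Sketch

We use two known results. Both concern an integer vector $x$ of dimension $N$ that is given by additive updates, where the entries always have $O(L)$ bits and $\log N=O(L)$.

- **CountSketch** [7]. With $O(w\log(N/\delta))$ counters one can estimate all coordinates of $x$ within $\pm\|x\|_2/\sqrt w$, with probability at least $1-\delta$.
- **Moment estimation** ([16] for $p\le2$, [15] for $p>2$). With $N^{\max(0,1-2/p)}L^{O(1)}$ bits one can estimate $\|x\|_p^p$ within a factor 2, with probability at least $0.9$.

These apply to densities, because multiplying by $T\cdot(2/\eta+2)!$ makes every density an integer.

Assume for the moment that we know a number $Z$ with $Z\le\mathrm{OPT}(d)\le\Lambda Z$, where $\Lambda$ is a fixed polylog bound. As in [15], we sample high speeds more densely than low ones, and we recover the large coordinates that survive the sampling.

**Algorithm [Estimate-Energy]**

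1. Choose the offsets. Independently for each band $\nu$, choose a set $X_\nu$ of slots by pairwise independent sampling at rate $\lambda_\nu$. Here $\lambda_\nu$ is
$$\min\Big(1,\ \frac{100\,m\,(4\Delta\Theta_\nu)^p}{\eta^2Z}\Big),$$
rounded up to a power of two. Let $Q_\nu$ be the set of standard windows that meet $X_\nu+Y$.
2. During the pass, maintain for each $\nu$ a CountSketch of $d$ restricted to $Q_\nu$.
3. Afterwards, for $I\in Q_\nu$, let $e^\nu_I$ be the estimate of $d_I$ if this estimate lies in $[\theta_\nu/2,2\Theta_\nu]$, and zero otherwise. Output the maximum over residues $u$ of
$$E_u=\sum_{\nu\equiv u}\frac1{\lambda_\nu}\sum_{t\in X_\nu}\varphi(t;e^\nu).$$

Step 3 is well defined, since for $t\in X_\nu$ the function $\varphi(t;\cdot)$ reads only coordinates in $Q_\nu$.

**Lemma 5.4 (Recovery)** *With $T^{\max(0,1-2/p)}L^{O(1)}$ counters, the following holds with probability at least $0.98$, for all $\nu$ and all $I\in Q_\nu$:*

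$$(1-\eta)\,d^{\nu,-}_I\le e^\nu_I\le(1+\eta)\,d^{\nu,+}_I. \tag{9}$$

*Proof.* Fix the offsets. A window $I$ belongs to $Q_\nu$ with probability at most $\lambda_\nu|Y||I|$. By Eq. 7,

$$\mathbb E\sum_{I\in Q_\nu}d_I^p\le\lambda_\nu|Y|\,\Lambda Z\le\theta_\nu^p\,L^{O(1)},$$

because $|Y|$ and $\Theta_\nu/\theta_\nu$ are polylog. Apply Markov's inequality to each of the $O(L)$ bands. With probability at least $0.99$, every restricted vector has $p$-norm at most $\theta_\nu L^{O(1)}$.

The 2-norm exceeds the $p$-norm by a factor of at most $(T\Delta)^{\max(0,1/2-1/p)}$. So the stated number of counters makes every estimate in band $\nu$ accurate to $\pm\eta\theta_\nu/4$, for all $\nu$, except with a further probability $0.01$.

A coordinate in $[\theta_\nu,\Theta_\nu)$ is then retained in Step 3. Any retained coordinate lies in $[\theta_\nu/4,4\Theta_\nu)$, and so has relative error at most $\eta$. This gives Eq. 9. □

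We can now answer the second question.

**Theorem 2.** *Fix a rational $p>1$ and $\varepsilon\in(0,1)$. Consider a stream of insertions and deletions of jobs with integer arrival times and deadlines in $[0,T]$, and with integer requirements whose total never exceeds $W$. There is a randomized one-pass algorithm that, with probability at least $2/3$, estimates the minimum energy of the final set of jobs within a factor $1\pm\varepsilon$. It uses*

$$T^{\max(0,\,1-2/p)}\,(\log TW)^{O(1)}$$

*bits, where the exponent of the logarithm depends on $p$ and $\varepsilon$.*

*Proof.* Suppose first that $Z$ is known. Condition on offsets that satisfy Lemma 5.3. Let $E_u^\pm$ be $E_u$ with each $e^\nu$ replaced by the fixed vector $d^{\nu,\pm}$. Its mean over the sets $X_\nu$ is

$$\mu_u^\pm=\sum_{\nu\equiv u}\sum_t\varphi(t;d^{\nu,\pm}).$$

By Lemmas 5.2 and 5.3, $\mu_u^-\le\mu_u^+\le(1+O(\eta))\mathrm{OPT}(d)$ for all $u$, and $\mu_u^-\ge(1-O(\eta))\mathrm{OPT}(d)$ for some $u$.

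Bands with $\lambda_\nu=1$ contribute no variance. For the others, use pairwise independence and the bound on $\varphi$ in Lemma 5.3. For small $\eta$ this gives

$$\operatorname{Var}E_u^\pm\le\frac{\eta^2Z\,\mu_u^\pm}{100\,m}\le\frac{\eta^2\,\mathrm{OPT}(d)^2}{50\,m}.$$

By Chebyshev's inequality, all $2m$ quantities $E_u^\pm$ are within $\eta\,\mathrm{OPT}(d)$ of their means, with probability at least $0.96$.

The recovery errors may be correlated with the sets $X_\nu$. This does no harm, because Eq. 9 and the monotonicity and homogeneity of $\varphi$ give

$$(1-\eta)^pE_u^-\le E_u\le(1+\eta)^pE_u^+ .$$

So the output is $(1\pm O(\eta))\mathrm{OPT}(d)$. By Lemma 5.1, it is $(1\pm\varepsilon)\mathrm{OPT}(J)$ once $\eta$ is small enough.

It remains to find $Z$. An empty final instance is detected by a counter. Otherwise, apply moment estimation to the vector with coordinates $d_I\,2^{\lfloor(\log_2|I|)/p\rfloor}$. By Eq. 7, with probability at least $0.9$ this yields a power of two $Z$ that is valid with $\Lambda=O(\Delta^{p-1})$. Only $O(L)$ powers of two can be valid for any input. We run Estimate-Energy for each of them, independently of the moment estimate, and use the selected copy. The total failure probability is at most $0.1+0.01+0.02+0.04<1/3$.

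Finally we count the space. The sets $X_\nu$ and $Q_\nu$ are never stored. Membership is tested from the offsets and from a hash function of $O(L)$ bits. Step 3 enumerates the slots and evaluates Eq. 8, which has constant depth and polylog fan-in. This can be done in polylog space with exact rational arithmetic, taking the final power to relative precision $\eta$. So the sketches determine the space bound. □

When every window is a single slot, $\mathrm{OPT}$ is the $p$-th frequency moment. For $p>2$, estimating it in one pass requires $\Omega(T^{1-2/p})$ bits, even with $W=O(T)$ [5]. Theorem 2 is therefore optimal up to its polylogarithmic factor. The space is polylogarithmic for quadratic power, and about $T^{1/3}$ for cubic power.

## 6 Conclusion

Repeating AVR removes its loss at a rate that depends only on the power function. As a result, the minimum energy of jobs with arbitrary windows can be estimated in almost as little space as that of jobs with no scheduling freedom.

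Three questions remain. First, the excess of RAVR$_k$ over the optimum has leading term $p(p-1)(\ln k)/k$ on nested instances. For general instances, Theorem 1 only places the coefficient between $p(p-1)$ and $(2p-1)(p-1)$.

Second, our bounds concern the geometric mean of the rounds. We have not proved a uniform bound tending to 1 for the last round alone. It would be interesting to know whether its ratio is $1+O(1/k)$.

Third, the exponent of the logarithm in Theorem 2 grows polynomially in $1/\varepsilon$, so the algorithm is not practical as it stands. We do not know whether, for $p\le2$, space polynomial in both $1/\varepsilon$ and $\log TW$ suffices.
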